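# Facets and Convex Hull Formulations for Chance Constrained Programs with Several Random Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixed-integer formulation of a chance constrained program with $d$ random right-hand sides and finitely many scenarios consists of $d$ mixing sets sharing a 0–1 knapsack. Zhao, Huang and Zeng gave a recursive family of valid inequalities for one mixing set, and facet conditions for two sets with equal probabilities. We first extend their recursion to any $d$ and arbitrary probabilities. We then replace it by exact lifting. For $d=1$ this always gives a facet. For $d\ge2$ it gives a facet whenever a disjointness condition holds and the row multipliers form a facet normal of an explicit $d$-dimensional polyhedron. Finally, we describe the entire convex hull. For fixed $d\ge3$ and $n$ equally likely scenarios, of which at most $p$ may be violated, our extended formulation has size $O(np+p^{d/2+1})$, against $O(np^d)$ for the disjunctive one. Integer scenario weights at most $W$ multiply the bound by $W$. The leading exponent $d/2$ is optimal: some equal-probability instances require $\Omega(p^{d/2}/\log^d p)$ inequalities in every linear extended formulation.

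**Keywords:** Chance constraints, Mixing set, Knapsack, Lifting, Blending, Extended formulations

## 1 Introduction

Consider the chance constrained program (CCP)

$$\min\{c^Tx:\ x\in X,\ y=Ax,\ \mathbb P(y\ge h(\omega))\ge1-\tau\},$$

where $h(\omega)$ equals $(h_{1j},\dots,h_{dj})\ge0$ with probability $\pi_j$, for $j\in[1,n]$. Here $[a,b]$ denotes an interval of integers. Letting $z_j=1$ allow scenario $j$ to be violated leads to the set

$$\mathcal Q=\Big\{(y,z)\in\mathbb R^d_+\times\{0,1\}^n:\ \sum_j\pi_jz_j\le\tau,\ \ y_r\ge h_{rj}(1-z_j)\ \ \forall r,j\Big\}.$$

For $d=1$ we call it $\mathcal K$. We assume $0<\pi_j\le\tau<1$ throughout, so $\operatorname{conv}\mathcal Q$ is full-dimensional.

A set $S$ of scenarios is *feasible* if $\pi(S):=\sum_{j\in S}\pi_j\le\tau$. Let $p$ be the largest size of a feasible set, and let $\chi(S)$ be the incidence vector of $S$.

Sort row $r$ as $h_r(1)\ge\dots\ge h_r(n)$, and let $\langle i\rangle_r$ be the scenario in position $i$. Put $U_r(i)=\{\langle1\rangle_r,\dots,\langle i\rangle_r\}$, and let $\nu_r\le p$ be the largest $i$ for which $U_r(i)$ is feasible. For a *level vector* $k\in\Lambda=\prod_r[0,\nu_r]$, define

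$$U(k)=\bigcup_rU_r(k_r),\qquad y(k)=\big(h_r(k_r+1)\big)_{r=1}^d.$$

A point $(y,z)$ with binary $z$ lies in $\mathcal Q$ if and only if $\operatorname{supp}z$ is feasible and

$$U(k)\subseteq\operatorname{supp}z,\quad y\ge y(k)\qquad\text{for some }k\in\Lambda.\tag{1}$$

Sufficiency is immediate. For necessity, take each $k_r$ largest with $U_r(k_r)\subseteq\operatorname{supp}z$.

### 1.1 A single mixing set with a knapsack

The star inequalities [2, 9] were strengthened for $\mathcal K$ by Luedtke et al. [14], and extended by Küçükyavuz [11] and by Abdi and Fukasawa [1]. The latter also characterize validity through one knapsack problem per level.

Theorem 2.1 of Zhao, Huang and Zeng [22] generalizes these explicit families. We state it for $h_1\ge\dots\ge h_n$, writing $\mu_j$ for their $m+s_j$. Take $\mu_1\le\dots\le\mu_{q+1}=\nu+1$, indices $t_1<\dots<t_{a+1}=\mu_1$, and an ordered set $L=(l_1,\dots,l_q)$ in $[\mu_1+1,n]$ with $l_j\ge\mu'_j:=\min\{\mu_j+1,\mu_{j+1}\}$. Suppose that, for each $j\le q$, $\pi([1,\mu_j])$ plus the $q-j+1$ smallest probabilities in $L$ exceeds $\tau$. Then

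$$y+\sum_{i=1}^a(h_{t_i}-h_{t_{i+1}})z_{t_i}+\sum_{j=1}^q\delta_j(1-z_{l_j})\ge h_{t_1}\tag{2}$$

is valid for $\mathcal K$, where $\delta_0=0$ and

$$\delta_j=\max\Big\{\delta_{j-1},\ h_{\mu_1}-h_{\mu_{j+1}}-\sum_{i<j:\ l_i\ge\mu'_j}\delta_i\Big\}.\tag{3}$$

Call (2) *normalized* if $t_1=1$ and each probability condition fails when $\mu_j$ is lowered by one. The facet results of [22] concern normalized inequalities. More recently, Davarnia and Rahimian [6] obtained further closed-form inequalities for $\mathcal K$ from a bilinear reformulation.

### 1.2 Several mixing sets

Less is known for $d\ge2$. Küçükyavuz [11] aggregates rows into one mixing set. The blending inequalities of [22] instead combine inequalities (2) from different rows. Their facet conditions require $d=2$ and equal probabilities, and [22] leaves open how aggregation weights should be chosen. The convex hull results in [10, 12, 16] concern mixing sets linked through their continuous variables rather than through a knapsack.

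For equal probabilities, [11] gives compact extended formulations for $d=1$ and for a special case with several rows. For general $d$, applying Balas's theorem [3] to the disjunction (1) gives a formulation of size $O(np^d)$.

### 1.3 Contributions and outline

- In Section 2, we extend (2)–(3) to any number of rows, with arbitrary probabilities and without the position constraints $l_j\ge\mu_j'$ (Theorem 2.1).
- In Section 3, we obtain facets for arbitrary probabilities (Theorem 3.1). For $d=1$, exact lifting removes the ordering and slack hypotheses of [22, Theorem 2.2]. For $d\ge2$, under a disjointness condition, we identify row multipliers that give facets. We also show that the sufficient facet conditions stated in [22] need correction.
- In Section 4, we describe $\operatorname{conv}\mathcal Q$ completely. For fixed $d\ge3$ and integer weights at most $W$, the formulation has size $O(W(np+p^{d/2+1}))$ (Theorem 4.1).
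- In Section 5, we prove that the leading exponent $d/2$ cannot be lowered, even for equal probabilities (Theorem 5.1).

## 2 Strong inequalities derived from several mixing sets

Let $L=(l_1,\dots,l_q)$, $q\ge1$, be an ordered feasible set. For each row, let $m_r$ be the largest $i$ such that $U_r(i)\cup L$ is feasible. Choose positions

$$1=t_{r1}<\dots<t_{r,a_r+1}=m_r+1$$

such that $T_r=\{\langle t_{ri}\rangle_r:i\le a_r\}$ is disjoint from $L$. If $m_r=0$, then $a_r=0$ and $T_r=\emptyset$. Define the star slack and the *gain* of a level vector by

$$\sigma_r(y,z)=y_r+\sum_{i=1}^{a_r}\big(h_r(t_{ri})-h_r(t_{r,i+1})\big)z_{\langle t_{ri}\rangle_r}-h_r(1),\qquad g(k)=-\sigma\big(y(k),\chi(U(k))\big).$$

We will use two facts:

$$\sigma(y,z)\ge-g(k)\ \text{ whenever (1) holds with }k,\qquad g_r(k)\le0\ \text{ whenever }k_r\le m_r.\tag{4}$$

The first holds because $\sigma$ is nondecreasing. For the second, let $i$ be least with $t_{ri}>k_r$. The sum in $\sigma_r$ is then at least $h_r(1)-h_r(t_{ri})$, and $y_r(k)\ge h_r(t_{ri})$.

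Suppose $U(k)$ is feasible. Let $c(k)$ be the least number of elements of $L\setminus U(k)$ whose deletion makes $U(k)\cup L$ feasible. It is found by deleting the heaviest elements first. Let $S(k)$ consist of the first $c(k)$ elements of $L\setminus U(k)$ in the order of $L$. For $S\subseteq L$, write $\delta(S)=\sum_{l_j\in S}\delta_j$.

**Theorem 2.1** *Let $\gamma\in\mathbb R^d_+$ and $0\le\delta_1\le\dots\le\delta_q$ satisfy*

$$\delta(S(k))\ge\gamma^Tg(k)\quad\text{whenever }U(k)\text{ is feasible and }c(k)\ge1.\tag{5}$$

*Then*

$$\gamma^T\sigma(y,z)+\sum_{j=1}^q\delta_j(1-z_{l_j})\ge0\tag{6}$$

*is valid for $\mathcal Q$. The lexicographically smallest such $\delta$ is given by $\delta_0=0$ and*

$$\delta_j=\max\Big\{\delta_{j-1},\ \max_{k:\ S(k)\text{ ends at }l_j}\Big(\gamma^Tg(k)-\sum_{i<j:\ l_i\notin U(k)}\delta_i\Big)\Big\},\tag{7}$$

*where an empty maximum is $-\infty$.*

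**Proof** Take $(y,z)\in\mathcal Q$ and $k$ as in (1). If $c(k)=0$, then $k_r\le m_r$ for every $r$, and (6) follows from (4).

Otherwise let $Z=\{l\in L:z_l=0\}$. Then $Z\subseteq L\setminus U(k)$ and $U(k)\cup(L\setminus Z)$ is feasible, so $|Z|\ge c(k)$. Since $\delta$ is nonnegative and nondecreasing,

$$\delta(Z)\ge\delta(S(k))\ge\gamma^Tg(k)\ge-\gamma^T\sigma(y,z).$$

Finally, if $S(k)$ ends at $l_j$, then $S(k)=\{l_1,\dots,l_j\}\setminus U(k)$. Thus (7) chooses each $\delta_j$ as small as monotonicity and (5) allow. □

**Corollary 2.1.1** *Every normalized inequality (2) is an inequality (6) with $d=1$ and $\gamma=1$.*

**Proof** Normalization gives $m_1=\mu_1-1$. Consider a level $k$ with $\mu_j\le k<\mu_{j+1}$, and put $L'=L\cap[\mu_j+1,n]$. This set contains $l_j,\dots,l_q$. A feasible set containing $[1,\mu_j]$ has at most $q-j$ elements of $L'$. Hence $c(k)\ge|\{i\le j:l_i\in L'\}|$. Since $S(k)\subseteq L'$, recursion (3) gives

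$$\delta(S(k))\ge\sum_{i\le j:\ l_i\in L'}\delta_i\ge h_{\mu_1}-h_{\mu_{j+1}}\ge h_{\mu_1}-h_{k+1}=g(k).\qquad\square$$

Theorem 2.2 of [22] states that a normalized inequality (2) defines a facet if $\pi_{l_1}\ge\dots\ge\pi_{l_q}$ and $L\cup\{j\}$ is feasible for every $j\notin T\cup L$. Its proof exchanges $l_{j-1}$ and $l_j$, which can violate the knapsack. The next example shows that the statement can fail.

**Example 1** Let $\pi=\frac19(2,2,1,1,2,1)$, $\tau=\frac59$ and $h=(5,4,1,0,0,0)$. The choice $T=\{1\}$, $L=(5,6)$, $\mu=(2,3,4)$ meets all those hypotheses and gives

$$y+z_1+3(1-z_5)+3(1-z_6)\ge5.$$

However, $y<5$ forces $z_1=1$, $y<4$ also forces $z_5=0$, and $y<1$ also forces $z_6=0$. Therefore

$$y+z_1+3(1-z_5)+(1-z_6)\ge5\tag{8}$$

is valid and strictly dominates it. The next section produces (8) and proves that it defines a facet.

## 3 Facets derived from exact lifting

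We keep the data of Section 2 and assume

$$T_r\cap U_s(m_s)=\emptyset\qquad\text{for all }r\ne s.\tag{9}$$

This condition is vacuous for $d=1$.

Let $M$ be the set of $j\notin L$ for which $L\cup\{j\}$ is infeasible. List it in any order as $l_{q+1},\dots,l_{q'}$. Put $\zeta_j=1-z_{l_j}$ for $j\le q$ and $\zeta_j=z_{l_j}$ for $j>q$, and let

$$\mathcal Q^j=\{(y,z)\in\mathcal Q:\ \zeta_i=0\ \ \forall i>j\}.$$

The row multipliers will come from the *gain polyhedron*

$$\Gamma=\operatorname{conv}\big\{g(k):\ U(k)\cap(M\cup\{l_1\})=\emptyset,\ \ U(k)\cup(L\setminus\{l_1\})\text{ feasible}\big\}-\mathbb R^d_+.$$

It contains $g(0)=0$ and is full-dimensional. We show that each facet of $\Gamma$ gives a facet of $\operatorname{conv}\mathcal Q^1$, to which classical sequential lifting [19] then applies.

**Theorem 3.1** *Assume (9), and let $\gamma^Tg\le\delta_1$ define a facet of $\Gamma$. For $j=2,\dots,q'$, set*

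$$\delta_j=\max\Big\{-\gamma^T\sigma(y,z)-\sum_{i<j}\delta_i\zeta_i:\ (y,z)\in\mathcal Q^j,\ \zeta_j=1\Big\}.\tag{10}$$

*Then, for arbitrary probabilities,*

$$\gamma^T\sigma(y,z)+\sum_{j=1}^{q'}\delta_j\zeta_j\ge0\tag{11}$$

*defines a facet of $\operatorname{conv}\mathcal Q$. Conversely, if (9) holds and $q'=1$, every facet of the form (11) with $\gamma\ne0$ arises from a facet of $\Gamma$.*

**Proof** The recession cone of $\Gamma$ forces $\gamma\ge0$. We first show that

$$\gamma^T\sigma+\delta_1\zeta_1\ge0\tag{12}$$

is valid for $\mathcal Q^1$. Take a point of $\mathcal Q^1$ and $k$ as in (1). If $\zeta_1=0$, then $k_r\le m_r$ for all $r$, so $\sigma\ge0$ by (4). If $\zeta_1=1$, then $k$ occurs in the definition of $\Gamma$, so $-\gamma^T\sigma\le\gamma^Tg(k)\le\delta_1$.

Let $J=[1,n]\setminus(L\cup M)$ and $T=\bigcup_rT_r$. We have $U_r(m_r)\subseteq L\cup J$ and $T\subseteq J$. Consider the following $|J|+1$ points of $\mathcal Q^1$:

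- $(y(0),\chi(L))$;
- $(y(0),\chi(L\cup\{j\}))$ for $j\in J\setminus T$;
- $(y(k),\chi(L\cup U(k)))$ with $k=(t_{r,i+1}-1)e_r$, for each $r$ and $i\le a_r$.

At all of them $(\sigma,\zeta_1)=0$. For the third kind, row $r$ telescopes and the other rows vanish by (9). These points are affinely independent. Indeed, after subtracting the first, the second kind gives the unit vectors of $J\setminus T$. The third kind gives a triangular matrix with unit diagonal on the coordinates in $T$.

The chosen facet of $\Gamma$ contains $d$ affinely independent points of the form $g(k)-u$, where $u\ge0$ and $k$ occurs in the definition of $\Gamma$. For each, the point

$$\big(y(k)+u,\ \chi(U(k)\cup(L\setminus\{l_1\}))\big)\in\mathcal Q^1\tag{13}$$

has $(\sigma,\zeta_1)=(u-g(k),1)$, because $T\cap L=\emptyset$. These $d$ images are linearly independent, whereas the earlier points map to zero. We thus have $d+|J|+1$ affinely independent points tight for (12).

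Now proceed by induction on $j$. The set in (10) is nonempty: take $y=y(0)$, with $z=\chi(L\setminus\{l_j\})$ if $j\le q$ and $z=e_{l_j}$ otherwise. The maximum is attained since $\gamma\ge0$. Adding $\delta_j\zeta_j$ makes the inequality valid on $\mathcal Q^j$ and keeps the earlier points tight. A maximizer is a further tight point. It is affinely independent of the earlier ones, which have $\zeta_j=0$. We end with $d+|J|+q'=d+n$ affinely independent tight points, as required.

For the converse, let $q'=1$. The points (13), taken for all admissible $k$ and $u\ge0$, show that validity of (12) implies validity of $\gamma^Tg\le\delta_1$ for $\Gamma$. Suppose the latter does not define a facet. Since $\gamma\ne0$, it is then a positive combination of at least two nonproportional inequalities among the facet inequalities of $\Gamma$ and $0\le1$. The correspondence between $(\gamma,\delta_1)$ and (12) is linear and injective, and it sends each of these to a valid inequality for $\mathcal Q$. Hence (12) does not define a facet. □

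The explicit recursion (7) is exact in the following situation.

**Corollary 3.1.1** *Assume (9), $M=\emptyset$ and $\pi_{l_1}\ge\dots\ge\pi_{l_q}$. Let $\gamma$ be an outer facet normal of $\Gamma$, and compute $\delta$ by (7). Suppose that for each $j\ge2$, either*

*(a) the inner maximum in (7) equals $\delta_j$, or*

*(b) $\pi_{l_j}=\pi_{l_{j-1}}$ and $l_j\notin\bigcup_rU_r(\nu_r)$.*

*Then (6) defines a facet of $\operatorname{conv}\mathcal Q$.*

**Proof** Since $L$ is ordered by weight, $U(k)\cup(L\setminus S(k))$ is feasible whenever $U(k)$ is. Thus the level vectors defining $\Gamma$ are those with $S(k)=\{l_1\}$, together with some having $c(k)=0$. It follows that $\delta_1=\max_{g\in\Gamma}\gamma^Tg$, and (13) with $u=0$ gives a tight point with $\zeta_1=1$.

For each $j\ge2$ we find a tight point in $\mathcal Q^j$ with $\zeta_j=1$. Under (a), use $(y(k),\chi(U(k)\cup(L\setminus S(k))))$ for a maximizing $k$. Otherwise $\delta_j=\delta_{j-1}$, and (b) lets us exchange coordinates $l_{j-1}$ and $l_j$ in the previous point. Since (6) is valid, induction shows that its coefficients satisfy (10). □

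**Remark 1** (i) For $d=1$, $\Gamma$ is a half-line and we may take $\gamma=1$. Theorem 3.1 then gives a facet for every choice of the data of Section 2. In Example 1 it gives (8).

(ii) A valid inequality (6) with $d=1$ and $M=\emptyset$ equals (11) whenever each $\mathcal Q^j$ contains a tight point with $\zeta_j=1$. The facet proofs in [1, 11] construct such points, so those facets are recovered.

**Example 2** Let the scenarios be equally likely, with $p\ge2$. Suppose the sets $U_r(p)$ are pairwise disjoint and miss a scenario $\theta$, and that $\Delta_r=h_r(p)-h_r(p+1)>0$. Take $L=(\theta)$, so that $m_r=p-1$.

At most one row has a positive gain at any feasible level vector, and $g(pe_r)=\Delta_re_r$. Thus $\sum_rg_r/\Delta_r\le1$ is a facet of $\Gamma$, and

$$\sum_{r=1}^d\sigma_r/\Delta_r+(1-z_\theta)\ge0\tag{14}$$

defines a facet involving all $d$ rows. The corresponding blending inequality of [22] has coefficient $d-1$ on $1-z_\theta$, so it is strictly dominated when $d\ge3$.

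**Remark 2** Condition (9) cannot be replaced by the weaker disjointness conditions of [22, Corollary 4.2.1]. Take six equally likely scenarios and $p=3$, with strictly decreasing rows in the orders $(1,2,3,4,5,6)$ and $(4,2,5,1,3,6)$. Let $\theta=6$, $T_1=\{1,2\}$ and $T_2=\{4\}$, and consider a point of $\mathcal Q$ with $z_4=1$.

- If $z_2=0$, then $\sigma_2>0$ and $\sigma_1\ge0$.
- If $z_2=1$ and $z_1=0$, then $\sigma_1>0$ and $\sigma_2/\Delta_2+1-z_6\ge0$.
- If $z_1=z_2=1$, then $z_6=0$ and $\sigma\ge0$.

So the face defined by the blending inequality (14) lies in $z_4=0$ and is not a facet.

We close the section with the cost of exact lifting. As in [21], the dynamic program runs over objective values, so the probabilities are unrestricted.

**Proposition 3.1** *For fixed $d$ and integer $h_{rj}\in[0,H]$, $H\ge1$, the facets of $\Gamma$ and the coefficients (10) can be computed with a number of arithmetic operations polynomial in $n$ and $H$. For binary-encoded data, computing (10) is NP-hard, even when $d=1$, $M=\emptyset$ and $\pi_{l_1}\ge\dots\ge\pi_{l_q}$.*

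**Proof** The polyhedron $\Gamma$ has at most $(p+1)^d$ generating points, all integral and in $[-H,H]^d$. Its facets can therefore be enumerated, with integral normals bounded by $d!(2H)^d$.

Put $V=H\sum_r\gamma_r$. The feasible points exhibited for (10) give $\delta_j\ge0$ for $j\le q$, and hence $\delta_j\le V$ for these $j$. They also give $\delta_j\ge-qV$ for $j>q$. For $j>q$, resetting $z_{l_j}=0$ and $y=y(0)$ leads to a point of $\mathcal Q^{j-1}$ and increases $\gamma^T\sigma$ by at most $V$. So $\delta_j\le V$ here too. For each fixed level vector, (10) is now a knapsack problem with integer profits bounded by $nV$, which dynamic programming solves.

For hardness, take a Subset Sum instance $b_1\ge\dots\ge b_q>0$ with target $D$, where $b_1<D\le A:=\sum_jb_j$. Let $0=\beta_0<\beta_1<\dots<\beta_u=D$ list zero, the distinct $b_j$, and $D$. Use capacity $2A$ and scenario weights

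$$A,\quad\beta_1-\beta_0,\ \dots,\ \beta_u-\beta_{u-1},\quad A,\quad b_1,\dots,b_q.$$

The last $q$ scenarios form $L$. Set $h_1=D+1$, $h_{2+i}=D+1-\beta_i$ for $0\le i<u$, and all remaining entries to zero.

Reaching level $1+i$ requires setting $z=0$ on a subset of $L$ of weight at least $\beta_i$. The gain is $\beta_i$ for $i<u$, and $D+1$ for $i=u$. Hence $\delta_j\ge b_j$ for all $j$, and $\delta=b$ is valid exactly when no subset sums to $D$. Exact lifting returns $b$ precisely in that case. □

## 4 The convex hull of multiple mixing sets with a knapsack

The preceding families need not contain every facet. We now capture all valid inequalities. Write the knapsack as $\sum_jw_jz_j\le B$, with positive integers $w_j\le W$ and integer $B$. Then $B<W(p+1)$. Equal probabilities correspond to $W=1$ and $B=p$. Constants in the remaining bounds may depend on $d$.

**Theorem 4.1** *For fixed $d$, one can construct an acyclic network with a source, a sink and arc labels $\lambda_e\in\mathbb R^{d+n}$ such that*

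$$\operatorname{conv}\mathcal Q=\Big\{\sum_e\lambda_ef_e:\ f\text{ is a nonnegative unit source–sink flow}\Big\}+\big(\mathbb R^d_+\times\{0\}\big).\tag{15}$$

*The number of arcs is $O(Wnp)$ for $d=1$, $O(Wnp+Wp^2\log(2p))$ for $d=2$, and*

$$O\big(Wnp+Wp^{d/2+1}\big)\qquad\text{for }d\ge3.$$

The idea is to split $\Lambda$ into boxes within which the rows interact only through the knapsack. Such partitions originate in Overmars and Yap's work on Klee's measure problem [17], and our weighted median cuts adapt those of Chan [5]. Passing from a dynamic program to flows is standard [15].

In a box $\prod_r[k^-_r,k^+_r]\subseteq\Lambda$, call scenario $\langle i\rangle_r$ *open in row $r$* if $k_r^-<i\le k_r^+$. Call a scenario *active* if it is open in some row. Let $t^*$ be the least integer with $4^{t^*}>d^2p$.

**Lemma 4.1** *There is a tree of boxes with root $\Lambda$ and all leaves at depth $dt^*$, in which every nonleaf box is partitioned by at most two children, such that:*

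*(i) a box at depth at least $dt$ has at most $d^2p\,2^{-t}$ active scenarios;*

*(ii) in a leaf, no scenario is open in two rows.*

**Proof** Cut the rows cyclically. For a box, let $n_r$ count the cuts in row $r$ on its path from the root, and define

$$\Psi=\sum_{R\subseteq[1,d],\ 1\le|R|\le2}2^{\sum_{r\in R}n_r}\,\big|\{j:\ j\text{ is open in every row of }R\}\big|.$$

At the root, $\Psi\le d^2p$. We choose the cuts so that $\Psi$ never increases.

Suppose row $r$ is next. If $k_r^-=k_r^+$, make a trivial cut with one identical child. No scenario is open in row $r$, so $\Psi$ is unchanged.

Otherwise, weight each position $i\in[k_r^-+1,k_r^+]$ by the contribution of $\langle i\rangle_r$ to the terms with $r\in R$. Let $i^*$ be a weighted median, and split the interval into $[k_r^-,i^*-1]$ and $[i^*,k_r^+]$. Only positions below $i^*$ remain open in the first child, and only positions above $i^*$ in the second. Each child thus retains at most half of this weight, which then doubles because $n_r$ increases. The other terms are unchanged.

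At depth at least $dt$, every $n_r\ge t$. An active scenario then contributes at least $2^t$ to $\Psi$, and a scenario open in two rows contributes at least $4^t$. Both claims follow. □

**Proof of Theorem 4.1** We first build a network without the knapsack. Its paths will correspond to the pairs $(k,z)$ with $k\in\Lambda$ and $U(k)\subseteq\operatorname{supp}z$.

To *read* scenario $j$ in a box means to traverse one of at most two parallel arcs. One sets $z_j=1$ and is labelled by the corresponding unit vector. The other sets $z_j=0$, has label zero, and is present only if $j\notin U(k^-)$.

A path descends the tree of Lemma 4.1. On entering a box, it reads, in a fixed order, all unread scenarios that are inactive there. This is correct because, for an inactive $j$ and any $k$ in the box, $j\in U(k)$ if and only if $j\in U(k^-)$. If the box is not a leaf, the path then chooses a child.

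In a leaf, the path processes the rows in turn. Row $r$ has nodes $P_i,P_i'$ for $i\in[k_r^-,k_r^+]$. It is entered at $P_{k_r^-}$ and left at $P'_{k_r^+}$, with the following transitions:

- $P_{i-1}\to P_i$ sets $z_{\langle i\rangle_r}=1$;
- $P_i\to P_i'$ fixes $k_r=i$ and has label $h_r(i+1)$ in coordinate $y_r$;
- $P'_{i-1}\to P'_i$ reads $\langle i\rangle_r$.

By Lemma 4.1(ii), each active scenario is processed in exactly one row. Moreover, a scenario $\langle i\rangle_r$ open in row $r$ belongs to $U(k)$ if and only if $i\le k_r$ or it belongs to $U(k^-)$. After row $d$, the path goes to the sink. The paths therefore represent exactly the required pairs, and the labels on a path sum to $(y(k),z)$.

Next we impose the knapsack. At every node $\xi$, the set of scenarios still to be assigned is independent of the path taken. Let $\bar w(\xi)$ be their total weight. Replace $\xi$ by states $(\xi,\rho)$ with $0\le\rho\le\min\{B,\bar w(\xi)\}$, starting from $\rho=B$.

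Give an arc $e=(\xi,\xi')$ weight $w_e=w_j$ if it sets $z_j=1$, and weight zero otherwise. For each $\rho\ge w_e$, create an arc with the same label,

$$(\xi,\rho)\longrightarrow\big(\xi',\ \min\{\rho-w_e,\bar w(\xi')\}\big).$$

Since $\bar w(\xi)-w_e\ge\bar w(\xi')\ge0$, induction shows that $\rho$ is the minimum of the unused capacity and $\bar w(\xi)$. Exactly the paths with $\sum_jw_jz_j\le B$ survive. Unit flows in an acyclic network are convex combinations of paths, so (1) gives (15).

It remains to count arcs. Reading at the root takes $O(nB)$ arcs. For $0\le t<t^*$, there are $O(2^{dt})$ boxes with depth in $[dt+1,d(t+1)]$. On entering such a box, at most $s_t=d^2p\,2^{-t}$ scenarios are unassigned, and $s_t\ge1$. The box therefore contributes $O(s_t)$ arcs to the first network, each copied $O(Ws_t)$ times. The total is

$$O\Big(nB+Wp^2\sum_{t<t^*}2^{(d-2)t}\Big).$$

Since $2^{t^*}\le2d\sqrt p$, the three bounds follow. □

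**Corollary 4.1.1** *An inequality $\gamma^Ty+\alpha^Tz\ge\beta$ is valid for $\mathcal Q$ if and only if $\gamma\ge0$ and there are node potentials $\phi$ with*

$$\phi(\mathrm{sink})-\phi(\mathrm{source})\ge\beta,\qquad\phi(\operatorname{head}e)-\phi(\operatorname{tail}e)\le(\gamma,\alpha)^T\lambda_e\quad\forall e.$$

*Consequently, one linear program with a constraint per arc, together with bounds on $(\gamma,\alpha)$, separates exactly over $\operatorname{conv}\mathcal Q$.*

**Proof** Apply shortest-path duality to (15). To separate, maximize the violation subject to these conditions and $\|(\gamma,\alpha)\|_\infty\le1$. □

**Remark 3** Formulation (15) implies all three families of [22], as well as those of [1, 6, 11, 14]. For $d=1$ it is an ordinary knapsack dynamic program; the new bounds concern $d\ge2$. Some dependence on the weights is unavoidable, since knapsack polytopes can require extended formulations of size $2^{\Omega(\sqrt n)}$ [18].

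## 5 A lower bound for complete descriptions

We now show that no other linear description can improve the leading exponent.

**Theorem 5.1** *For each fixed $d\ge2$, there is $C_d>0$ with the following property. For all sufficiently large $p$ and all $n\ge2p$, some instance with $n$ equally likely scenarios and $\tau=p/n$ requires at least*

$$C_d\,\frac{p^{d/2}}{(\ln p)^d}$$

*inequalities in every linear extended formulation of $\operatorname{conv}\mathcal Q$.*

We use two published results.

- *Factorization* [20, 8]. Suppose a polytope has an extended formulation with $m$ inequalities. Evaluate finitely many affine functions, nonnegative on the polytope, at finitely many of its points. The resulting matrix is a sum of at most $m+1$ nonnegative rank-one matrices.
- *Sunflower lemma* [7]. Among more than $d!(t-1)^d$ distinct sets of size $d$, there are $t$ whose pairwise intersections all equal one set, the kernel. The remaining parts, called petals, are pairwise disjoint.

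Encoding pairs of coordinates is familiar from reductions from clique to box problems [4]. The squared slack below follows [8], and sunflowers are used for related communication bounds in [13]. The step specific to CCP is to construct a face containing an entire grid of values of $y$.

**Proof** Let $N$ be largest such that $D:=dN(dN+1)/2\le p$. Then $N=\Theta(\sqrt p)$. Create three kinds of scenarios:

1. for $r<s$ and $a,b\in[1,N]$, one scenario with right-hand side $ae_r+be_s$;
2. for each $r$ and $a\in[1,N]$, $a$ scenarios with right-hand side $ae_r$;
3. for each $i\in[1,dN]$, a group $G_i$ of $i$ scenarios with right-hand side zero.

For $v\in[0,N]^d$, put $K=\sum_rv_r$. The number of scenarios of the first two kinds satisfied by $y=v$ is

$$\sum_{r<s}v_rv_s+\sum_r\frac{v_r(v_r+1)}2=\frac{K(K+1)}2.\tag{16}$$

In particular, these two kinds comprise $D$ scenarios, as does the third.

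Add $n-2D$ further zero scenarios. Pass to the face on which a fixed set of $p-D$ of them have $z_j=1$ and the others have $z_j=0$. On this face, the knapsack says that at least $D$ of the original $2D$ scenarios have $z_j=0$. We claim that it implies

$$\sum_ry_r+\sum_{i=1}^{dN}\frac1i\sum_{j\in G_i}(1-z_j)\ge dN.\tag{17}$$

Take a point of $\mathcal Q$ on the face, and let $v_r=\min\{\lfloor y_r\rfloor,N\}$. By (16), at least $D-K(K+1)/2=\sum_{i>K}i$ scenarios of the third kind have $z_j=0$. The cheapest selection in (17) is $G_{K+1}\cup\dots\cup G_{dN}$, which contributes $dN-K$. Since $\sum_ry_r\ge K$, the claim follows.

Equality requires $y=v$ and exactly that selection. It also requires $z_j=0$ for every satisfied scenario of the first two kinds, since otherwise one more scenario of the third kind is needed. Conversely, these conditions define a tight feasible point for every $v$.

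Thus (17) defines a face $F$ that is the convex hull of one point for each $v\in[0,N]^d$. Its coordinates $1-z_j$ include

$$\mathbf 1[v_r\ge a]\qquad\text{and}\qquad\mathbf 1[v_r\ge a]\,\mathbf 1[v_s\ge b].\tag{18}$$

Identify $v$ with the set $\{(r,v_r):r\in[1,d]\}$. For $E\subseteq[1,d]\times[0,N]$, consider

$$(|E\cap v|-1)^2=1-\sum_r\mathbf 1[(r,v_r)\in E]+2\sum_{r<s}\mathbf 1[(r,v_r)\in E]\,\mathbf 1[(s,v_s)\in E].$$

This is an affine function of the quantities (18), and it is nonnegative on $F$.

Suppose $\operatorname{conv}\mathcal Q$, and hence $F$, has an extended formulation with $m$ inequalities. By factorization, the pairs $(E,v)$ with $E\cap v=\emptyset$ are covered by at most $m+1$ product sets $\mathcal E\times\mathcal V$, none containing a pair with $|E\cap v|=1$.

Choose $E$ and $v$ independently and uniformly. They are disjoint with probability $2^{-d}$. We bound how much of this probability one product set can cover.

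Let $t=\lceil d2^d\ln(N+1)\rceil\ge2$. Remove sunflowers of size $t$ from $\mathcal V$ until at most $d!\,t^d$ members remain. Fix $v$ in a removed sunflower. If $E\in\mathcal E$ is disjoint from $v$, then $E$ misses the kernel. It therefore meets no petal in exactly one element.

A petal of size $i\in[1,d]$ is met exactly once with probability $i2^{-i}\ge2^{-d}$, independently of the other petals. Hence

$$\mathbb P_E(E\in\mathcal E,\ E\cap v=\emptyset)\le(1-2^{-d})^t\le(N+1)^{-d}.$$

Including the remaining members of $\mathcal V$, the product set covers disjoint pairs of total probability at most $(1+d!\,t^d)(N+1)^{-d}$. Therefore

$$m+1\ge\frac{2^{-d}(N+1)^d}{1+d!\,t^d}=\Omega\Big(\frac{p^{d/2}}{(\ln p)^d}\Big).\qquad\square$$

## 6 Conclusion and future research

We extended the recursive inequalities of Zhao, Huang and Zeng to any number of rows and arbitrary probabilities. Under condition (9), which is automatic for one row, every facet of the gain polyhedron lifts to a facet of the CCP polyhedron. For fixed $d\ge3$, equal probabilities and $n=2p$, the worst-case size of a complete linear description lies between $\Omega(p^{d/2}/\log^dp)$ and $O(p^{d/2+1})$.

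Three questions remain. The first is to close the factor $p\log^dp$ between these bounds. The second is to choose $L$, its order and the sets $T_r$ efficiently when separating (11). The third is computational: we report no experiments, and the effect of these inequalities in branch-and-cut remains to be measured.
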